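\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\att}{\mathsf{ATT}}
\newcommand{\cov}{\mathsf{C}}
\newcommand{\rk}{\mathsf{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gcon}{\gamma_{\mathrm{con}}}
\newcommand{\gid}{\gamma_{\mathrm{id}}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Critical attention scaling for arbitrary token configurations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Long-context transformers multiply their attention scores by a factor $\beta_n$ that grows with the context length $n$. Chen, Lin, Polyanskiy and Rigollet showed that the scale $\beta_n=\gamma\log n$ separates contraction of the tokens from the identity map, provided the tokens form a simplex or an almost-simplex.

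We remove the geometric assumption. For any $n$ unit tokens in any dimension, the outputs of attention lie in $n^{\gamma/\eps+o(1)}$ balls of radius $\eps$, and this exponent is optimal within a factor of three. For $1/2<\eps<1$ we find the worst-case exponent exactly, which shows that the simplex threshold $\gamma=1/(1-\rho)$ is extremal among all configurations with inner products at least $\rho$. That threshold is the first of an infinite sequence $1/((1-\rho)\sqrt m)$ of sharp thresholds, the $m$-th of which governs rank collapse of the degree-$m$ features of the output. The upper bounds extend to arbitrary queries, keys and values and to causal masking. In the almost-simplex case we also close the gap between the previously known subcritical and supercritical regimes.
\end{abstract}

\maketitle
\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}\label{sec:intro}

An attention head turns nonzero tokens $x_1,\dots,x_n\in\R^d$ into $n$ weighted averages. Writing $y_i=x_i/\|x_i\|$, it forms queries $q_i=Qy_i$, keys $k_i=Ky_i$ and values $v_i=Vy_i$, and returns at position $i$ the vector
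\begin{equation}\label{e:general}
\sum_{j=1}^nA_{ij}v_j,\qquad A_{ij}=\frac{e^{\beta\langle q_i,k_j\rangle}}{Z_i},\qquad Z_i=\sum_{j=1}^ne^{\beta\langle q_i,k_j\rangle}.
\end{equation}
Averaging makes tokens alike, an effect studied under the names of clustering and rank collapse \cite{DCL,GLPR}. To counter it in long contexts, several architectures let $\beta=\beta_n$ grow like a power of $\log n$ \cite{Qwen,SSMax,YaRN}.

Chen, Lin, Polyanskiy and Rigollet \cite{CLPR} explained this practice by a phase transition. They take $Q=K=V=I_d$ and $\beta=\gamma\log n$. If $\langle y_i,y_j\rangle=\rho\in(0,1)$ for all $i\ne j$, which is the simplex model of \cite{CNQG}, the outputs merge into one point for $\gamma<1/(1-\rho)$ and reproduce the inputs for $\gamma>1/(1-\rho)$ \cite[Theorem 2.1]{CLPR}. If the inner products lie in $[\rho_1,\rho_2]\subset(0,1)$, the largest angle decreases for $\gamma<1/(1-\rho_1)$ and attention tends to the identity for $\gamma>1/(1-\rho_2)$ \cite[Theorem 2.3]{CLPR}. The second result leaves an interval of $\gamma$ undecided, and its subcritical conclusion falls well short of collapse. Both results constrain every pair of tokens. This leads to the question studied here:

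\begin{center}
\emph{How many tokens can attention keep apart at a given $\beta_n$,\\ when nothing is assumed about their positions?}
\end{center}

We measure the output by the number $\cov(\eps)$ of $\eps$-balls needed to cover it, and by the $\eps$-approximate rank $\rk_m(\eps)$ of its $m$-th tensor powers. Lengths are taken relative to the radius $\sqrt{1-\rho}$ of a ball containing the $y_i$, and $\rho=0$ is always allowed. Both quantities are controlled by the single parameter $\kappa=\gamma(1-\rho)$, in every dimension; see Table~\ref{tab}. As a consequence, any $\beta_n=o(\log n)$ sends every configuration into $n^{o(1)}$ clusters of vanishing radius, while any $\beta_n\gg\log n$ leaves every configuration asymptotically unchanged.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Quantity & Resolution & Worst-case exponent of $n$\\
\midrule
$\cov(\eps)$ & $1/2<\eps<1$ & $\kappa$\\
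$\cov(\eps)$ & $\sqrt2-1<\eps<1/2$ & $\sqrt2\,\kappa$\\
$\cov(\eps)$ & $0<\eps<1$ & between $\kappa/(3\eps)$ and $\kappa/\eps$\\
$\rk_m(\eps)$ & $0<\eps<m^{-m}$ & $\sqrt m\,\kappa$\\
\bottomrule
\end{tabular}
\medskip
\caption{Summary of Theorems~\ref{thm:main} and~\ref{thm:lower}. Each line applies as long as its (upper) exponent is at most the trivial exponent $1$.}\label{tab}
\end{table}

Two recent papers go beyond \cite{CLPR} by studying one row of the attention matrix. Hayase and Karakida \cite{HK} treat arbitrary scores, and find the order of $\beta_n$ at which a row concentrates by counting the scores within each gap of the maximum. Bruno, Chen, Lin, Polyanskiy and Rigollet \cite{BCLPR} obtain limit laws for a fixed query and i.i.d.\ keys in fixed dimension, where the weights become critical at $\beta_n\asymp n^{2/(d-1)}$. Collapse is a joint property of all $n$ outputs, and these results do not address it. Their scales are compatible with ours, because moving weight among nearly equal tokens barely moves the output. The scale $\sqrt{\log n}$ of \cite{GG} is compatible as well, since the Gaussian scores used there are unbounded.

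The closest results in technique concern the compression of key--value caches. Liberty, Andoni and Kleiner \cite{LAK} construct attention coresets of size $O(\sqrt d\,e^{\beta+o(\beta)}/\eps)$, and Cohen \cite{Cohen} sharpens this and gives the dimension-free size $O(e^{2\beta}/\eps^2)$. Chen, Feng, Indyk, Kapralov, Kochetkova and Prokhorov \cite[Lemma 4]{CFIKKP} bound the total sensitivity, that is, the sum over keys of the largest weight each can receive. See also \cite{SZT} on low-rank approximation of the attention matrix. In view of these works, we claim no novelty for the case $m=1$ of our rank bound or of Lemma~\ref{lem:key}. Applying Maurey's sampling argument \cite{Pisier} to a dimension-free coreset gives $n^{O(\gamma/\eps^2)}$ balls, which would be enough for the qualitative statement about $\beta_n=o(\log n)$. Taking tensor powers gives a rank exponent linear in $m$. Our contribution is to replace $1/\eps^2$ by $1/\eps$ and $m$ by $\sqrt m$, to prove that these rates are optimal, and to retain them under a causal mask.

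The improvement comes from sampling $m$ keys from one row and bounding the cost of describing them jointly. This cost is Shtarkov's sum from universal coding \cite{Shtarkov}. That its logarithm grows at most like $\sqrt m$ is an instance of the square-root regret of online convex optimization \cite{Zinkevich}. To get the sharp constant we adapt the martingale argument of Abernethy, Agarwal, Bartlett and Rakhlin \cite{AABR}.

Section~\ref{sec:general} states the main theorem and proves its key lemma. Section~\ref{sec:extremal} gives the matching examples, Section~\ref{sec:almost} closes the gap in the almost-simplex case, and Section~\ref{sec:grad} treats gradients. The remaining proofs are in Appendices~\ref{app:main}--\ref{app:almost}. General weights and causal masks are handled in Appendix~\ref{app:causal}.

We always have $n\ge2$, and $d$ may depend on $n$ in any way. We write $[n]=\{1,\dots,n\}$ and $H(p)=-\sum_jp(j)\log p(j)$. Balls are closed and Euclidean, and $o(1)$ denotes a quantity tending to $0$ as $n\to\infty$.

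\section{A phase transition for arbitrary tokens}\label{sec:results}

We state the results in the model of \cite{CLPR}. Thus $q_i=k_i=y_i$ in \eqref{e:general}, $\beta=\gamma\log n$ with $\gamma>0$, and
\begin{equation}\label{e:model}
\att(y_i)\coloneqq\sum_{j=1}^nA_{ij}y_j,\qquad x_i'\coloneqq\att(y_i)+\alpha x_i,
\end{equation}
where $\alpha\ge0$ is the strength of the residual connection. We set $y_i'=x_i'/\|x_i'\|$ when $x_i'\neq0$.

Choose $\rho\in[0,1)$ and $c\in\R^d$ such that
\begin{equation}\label{e:ball}
\|y_i-c\|^2\le1-\rho\qquad\text{for all }i\in[n].
\end{equation}
This is no restriction, since $\rho=0$, $c=0$ always works. If all inner products $\langle y_i,y_j\rangle$ are at least $\rho$, then \eqref{e:ball} holds with that $\rho$. Indeed, the point $c$ of least norm in the convex hull of the $y_i$ satisfies $\langle y_i,c\rangle\ge\|c\|^2\ge\rho$. Define
\[
\kappa\coloneqq\gamma(1-\rho),\qquad z_i\coloneqq\frac{\att(y_i)-c}{\sqrt{1-\rho}}.
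\]
The rescaled outputs $z_i$ lie in the unit ball. Let $\cov(\eps)$ be the least number of balls of radius $\eps$ that cover $z_1,\dots,z_n$. Let $\rk_m(\eps)$ be the least dimension of a linear subspace of $(\R^d)^{\otimes m}$ that is within distance $\eps$ of every $z_i^{\otimes m}$.

Some such replacement for angles is needed at this level of generality. If the tokens are the vertices of the cube $\{\pm d^{-1/2}\}^d$, then $\att(y_i)=\tanh(\beta/d)\,y_i$. The outputs shrink to a point when $\beta=o(\log n)$, yet no angle ever changes.

\subsection{The general case}\label{sec:general}

Our main result holds for every finite $n$.

\begin{theorem}\label{thm:main}
Let $y_1,\dots,y_n$ be arbitrary unit vectors, let $\rho,c$ satisfy \eqref{e:ball}, and let $\beta=\gamma\log n$. For every $\eps\in(0,1)$,
\begin{equation}\label{e:cover}
\cov(\eps)\le\Big\lceil\frac2\eps\,n^{\kappa/\eps}\log n\Big\rceil .
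\end{equation}
Moreover, for every integer $m\ge1$,
\begin{align}
\cov(\eps)&\le\Big\lceil\frac{n^{\kappa\sqrt m}\log n}{1-\eps^{-2}(1+\sqrt m)^{-2}}\Big\rceil\qquad\text{if }\eps>\frac1{1+\sqrt m},\label{e:coverm}\\
\rk_m(\eps)&\le\frac{n^{\kappa\sqrt m}}{\eps^2}.\label{e:rank}
\end{align}
In the opposite direction,
\begin{equation}\label{e:identity}
\max_{i\in[n]}\|\att(y_i)-y_i\|^2\le\frac2\gamma .
\end{equation}
\end{theorem}

The case $m=1$ gives the threshold of \cite{CLPR} a meaning for every configuration. As soon as $\gamma<1/(1-\rho)$, the outputs fit in $o(n)$ balls of any fixed radius exceeding half that of the input ball. They also lie within $o(1)$ of a subspace of dimension $o(n)$. As $\gamma$ decreases, \eqref{e:cover} shows that the clusters tighten at least linearly in $\gamma$. The bound \eqref{e:identity} is a standard entropy estimate, included to complete the picture.

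The case $m\ge2$ of \eqref{e:rank} limits what a subsequent feed-forward layer can repair. A homogeneous polynomial map of degree $m$ has the form $z\mapsto Lz^{\otimes m}$ with $L$ linear. Its values at the $z_i$ therefore lie within $\eps\|L\|_{\mathrm{op}}$ of a subspace of dimension $\rk_m(\eps)$, which is $o(n)$ when $\gamma<1/((1-\rho)\sqrt m)$. The rank bounds are informative only when $d$ is polynomially large in $n$, whereas the covering bounds are informative already for $d\asymp\log n$.

With a residual connection, the theorem describes the updates $x_i'-\alpha x_i$. When $\alpha=0$ and all inner products are at least $\rho>0$, we have $\|x_i'\|\ge\sqrt\rho$. Hence $\|y_i'-y_j'\|\le\rho^{-1/2}\|x_i'-x_j'\|$, and the clustering passes to the directions $y_i'$.

Call a sequence of $n$-point configurations \emph{collapsed} if all but $o(n)$ of the points lie in $n^{o(1)}$ balls of radius $o(1)$. The next statement says that $\log n$ is the critical order for every input that is not collapsed to begin with.

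\begin{corollary}\label{cor:critical}
Consider any sequence of configurations of $n$ unit vectors.
\begin{enumerate}
\item[(i)] If $\beta_n/\log n\to0$, the outputs $\att(y_i)$ are collapsed, with no exceptional points.
\item[(ii)] If $\beta_n/\log n\to\infty$, then $\max_i\|\att(y_i)-y_i\|\to0$.
\item[(iii)] There is a scaling $\beta_n=o(\log n)$ with $\frac1n\sum_i\|\att(y_i)-y_i\|^2\to0$ if and only if the inputs $y_i$ are collapsed.
\end{enumerate}
\end{corollary}

Theorem~\ref{thm:main} and Corollary~\ref{cor:critical} are proved in Appendix~\ref{app:main}. We give the central step here, for general queries and keys. For $J=(J_1,\dots,J_m)\in[n]^m$, set
\begin{equation}\label{e:shtarkov}
P_i(J)\coloneqq\prod_{s=1}^mA_{iJ_s},\qquad S_m\coloneqq\sum_{J\in[n]^m}\max_{i\in[n]}P_i(J),\qquad\pi(J)\coloneqq\frac{\max_iP_i(J)}{S_m}.
\end{equation}
Thus $P_i$ is the law of $m$ independent draws from row $i$, and $\pi$ is a single probability measure with $P_i\le S_m\pi$ for all $i$. The obvious bound is $S_m\le S_1^m$.

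\begin{lemma}\label{lem:key}
If the queries in \eqref{e:general} lie in a ball of radius $r_q$ and the keys in a ball of radius $r_k$, then $S_m\le\exp(\beta r_qr_k\sqrt m)$ for every $m\ge1$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
By Jensen's inequality, every row $i$ and every probability vector $p$ on $[n]$ satisfy Gibbs' inequality
\begin{equation}\label{e:gibbs}
\log Z_i\ge\beta\sum_jp(j)\langle q_i,k_j\rangle+H(p).
\end{equation}
Draw $J$ from $\pi$, and let $i^\star=i^\star(J)$ maximize $P_i(J)$. Let $\pi_s$ be the conditional law of $J_s$ given $J_1,\dots,J_{s-1}$. Then $\log S_m=\log P_{i^\star}(J)-\sum_s\log\pi_s(J_s)$ for every $J$, and taking expectations gives
\begin{equation}\label{e:chain}
\log S_m=\sum_{s=1}^m\E\big[\log A_{i^\star J_s}+H(\pi_s)\big].
\end{equation}
Inequality \eqref{e:gibbs} holds for all $i$ and $p$ at once, so we may use it with the random pair $(i^\star,\pi_s)$. This yields
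\[
\log A_{i^\star J_s}+H(\pi_s)\le\beta\langle q_{i^\star},\xi_s\rangle,\qquad\xi_s\coloneqq k_{J_s}-\sum_j\pi_s(j)k_j .
\]
The $\xi_s$ are martingale differences. They satisfy $\E\|\xi_s\|^2\le r_k^2$, because a random vector in a ball of radius $r_k$ has variance at most $r_k^2$. So $\Xi=\sum_s\xi_s$ has $\E\,\Xi=0$ and $\E\|\Xi\|^2\le mr_k^2$. If $c_q$ is the center of the ball containing the queries, we conclude that
\[
\log S_m\le\beta\,\E\langle q_{i^\star}-c_q,\Xi\rangle\le\beta r_q\big(\E\|\Xi\|^2\big)^{1/2}\le\beta r_qr_k\sqrt m.\qedhere
\]
\end{proof}

\subsection{The extremal case}\label{sec:extremal}

The exponents of Theorem~\ref{thm:main} are attained, or nearly so, by configurations in which many tokens each split their attention evenly among $m$ orthogonal directions.

\begin{theorem}\label{thm:lower}
Fix $\rho\in[0,1)$, $\gamma>0$ and an integer $m\ge1$, and let $\theta=\min\{1,\kappa\sqrt m\}$. For all large $n$ there are $n$ unit vectors with inner products at least $\rho$, and a center $c$ satisfying \eqref{e:ball}, such that for every fixed $\eps>0$ and $j\in[m]$,
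\begin{align}
\rk_m(\eps)&\ge n^{\theta-o(1)}&&\text{if }\eps<m^{-m},\label{e:lowrank}\\
\cov(\eps)&\ge n^{\theta j/m-o(1)}&&\text{if }\eps<\sqrt{m-j+1}/m.\label{e:lowcover}
\end{align}
In particular, if $\kappa\le\eps<1$, a suitable choice of $m$ gives $\cov(\eps)\ge n^{\kappa/(3\eps)-o(1)}$.
\end{theorem}

By \eqref{e:rank} and \eqref{e:lowrank}, the largest possible value of $\rk_m(\eps)$ is $n^{\min\{1,\kappa\sqrt m\}+o(1)}$ for every $m$ and every $\eps<m^{-m}$. Each of the thresholds
\[
\gamma_m=\frac1{(1-\rho)\sqrt m},\qquad m=1,2,3,\dots
\]
is therefore sharp. The first two lines of Table~\ref{tab} follow from \eqref{e:coverm} and \eqref{e:lowcover} with $j=m=1$ and $j=m=2$. They show that the worst-case exponent jumps at the radius $\eps=1/2$.

One might hope that an almost-simplex behaves like a simplex and merges into one point for small $\gamma$. This is false for every $\gamma>0$, however narrow the range of inner products.

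\begin{proposition}\label{prop:code}
Let $0<\rho_1<\rho_2<1$. There is $b>0$ such that, whenever $n$ is a power of $2$, some $n$ unit vectors in dimension $O(\log n)$ have all pairwise inner products in $[\rho_1,\rho_2]$ and satisfy
\[
\|\att(y_i)-\att(y_j)\|\ge\tanh(b\gamma)\,\|y_i-y_j\|\qquad\text{for all }i,j\in[n]\text{ and }\gamma>0 .
\]
\end{proposition}

Conversely, for fixed $\gamma$, \eqref{e:cover} and the pigeonhole principle show that every configuration has two outputs within distance $2\gamma+o(1)$. The best separation that attention can maintain among all $n$ tokens is thus of order $\min\{1,\gamma\}$. Theorem~\ref{thm:lower} and Proposition~\ref{prop:code} are proved in Appendix~\ref{app:lower}.

\subsection{The almost-simplex case}\label{sec:almost}

We now return to angles, under Assumption~2 of \cite{CLPR}.

\begin{assumption}\label{a:almost}
There are constants $0<q_-\le q_+$ and $0<\rho_1\le\rho_2<1$ with $\|x_i\|^2\in[q_-,q_+]$ for all $i$ and $\langle y_i,y_j\rangle\in[\rho_1,\rho_2]$ for all $i\ne j$. Some pair attains the value $\rho_1$.
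\end{assumption}

Each token has its own critical value $\gamma_i^*$, defined as the unique solution of
\[
\sum_{j\ne i}n^{-\gamma_i^*(1-\langle y_i,y_j\rangle)}=1 .
\]
The number $\gamma_i^*\log n$ is a finer version of the row-wise scale of \cite{HK}. For a sequence of configurations, set
\begin{align*}
\gcon&\coloneqq\lim_{\delta\downarrow0}\ \liminf_{n\to\infty}\ \min\big\{\max(\gamma_i^*,\gamma_j^*):i\ne j,\ \langle y_i,y_j\rangle\le\rho_1+\delta\big\},\\
\gid&\coloneqq\limsup_{n\to\infty}\ \max_i\gamma_i^* .
\end{align*}

\begin{theorem}\label{thm:almost}
Under Assumption~\ref{a:almost}, let $u_i=1-A_{ii}$. For every $n$, $\gamma$ and $i$ there is $\lambda_i\in[1-\rho_2,1-\rho_1]$ such that
\begin{equation}\label{e:logistic}
u_i=\frac1{1+n^{\lambda_i(\gamma-\gamma_i^*)}}.
\end{equation}
For $i\neq j$, with implied constants depending only on $\alpha,q_+,\rho_1,\rho_2$,
\begin{equation}\label{e:twosided}
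\|\att(y_i)-y_i\|\asymp u_i,\qquad\langle y_i',y_j'\rangle-\rho_1\asymp\langle y_i,y_j\rangle-\rho_1+u_i+u_j .
\end{equation}
Moreover, $\frac1{1-\rho_1}\le\gcon\le\gid\le\frac1{1-\rho_2}$, and for fixed $\gamma$:
\begin{enumerate}
\item[(i)] $\liminf_n\min_{i\ne j}\langle y_i',y_j'\rangle>\rho_1$ holds if $\gamma<\gcon$ and fails if $\gamma>\gcon$;
\item[(ii)] $\max_i\|\att(y_i)-y_i\|\to0$ holds if $\gamma>\gid$ and fails if $\gamma<\gid$.
\end{enumerate}
\end{theorem}

The properties in (i) and (ii) are the two conclusions of \cite[Theorem 2.3]{CLPR}. Theorem~\ref{thm:almost} therefore contains that result and gives the exact threshold for each conclusion. By \eqref{e:logistic}, every token makes its transition in a window of bounded width in $\beta$. The proof is elementary and appears in Appendix~\ref{app:almost}.

\subsection{Propagation of gradients}\label{sec:grad}

Lemma~\ref{lem:key} also controls the backward pass. Let $\nabla_XX'$ be the $nd\times nd$ Jacobian of the map $(x_i)\mapsto(x_i')$, and let $\|\cdot\|_F$ be the Frobenius norm.

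\begin{theorem}\label{thm:grad}
Let $\alpha=0$, and let the tokens be arbitrary with $\|x_i\|^2\ge q_->0$. Then
\[
\Bigg|\frac{\|\nabla_XX'\|_F}{\sqrt{nd}}-\bigg(\frac{d-1}{nd}\sum_{i,j}\frac{A_{ij}^2}{\|x_j\|^2}\bigg)^{1/2}\Bigg|\le\frac{2\beta}{\sqrt{q_-d}},\qquad\frac1n\sum_{i,j}A_{ij}^2\le n^{\kappa-1}.
\]
\end{theorem}

For fixed $\kappa<1$ this gives $\frac1{nd}\|\nabla_XX'\|_F^2\le4\beta^2/(q_-d)+o(1)$. This is the subcritical bound of \cite[Theorem 2.5]{CLPR}, now without any assumption on the angles. When $d\gg\log^2n$, the theorem also determines the normalized norm up to $o(1)$ for every $\gamma$. It is proved in Appendix~\ref{app:almost}.

\section{Conclusion}

The logarithmic scale comes from the boundedness of queries and keys, and it needs no special arrangement of the tokens. At resolution $\eps$, an attention head has at most about $e^{\beta/\eps}$ distinguishable outputs, so keeping $n$ tokens apart requires $\beta\gtrsim\eps\log n$. We determined the worst-case rank exponents for all $m$, and the worst-case covering exponent for $\eps\in(\sqrt2-1,1)\setminus\{1/2\}$. For the remaining radii our upper and lower exponents differ by a factor of at most three, and the exact value is open.

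\appendix

\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:critical}}\label{app:main}

We first convert a bound on $S_m$ into geometry. The covering argument is Maurey's \cite{Pisier}, with the sample mean replaced by the shrinkage estimator of Hodges and Lehmann \cite{HL}.

\begin{lemma}\label{lem:geometry}
Let $A$ be any $n\times n$ row-stochastic matrix, and suppose that the sum in \eqref{e:shtarkov} satisfies $S_m\le S$. Let $z_i=\sum_jA_{ij}v_j$ with $\|v_j\|\le1$. Then $\rk_m(\eps)\le S/\eps^2$. If $\eta\coloneqq1-\eps^{-2}(1+\sqrt m)^{-2}$ is positive, then also $\cov(\eps)\le\lceil S\log n/\eta\rceil$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:geometry}]
Put $v_J=v_{J_1}\otimes\dots\otimes v_{J_m}$, so that $z_i^{\otimes m}=\sum_JP_i(J)v_J$. The positive semidefinite matrix $\Sigma=\sum_J\pi(J)v_Jv_J^\top$ has trace at most $1$. Hence the span $F$ of its eigenvectors with eigenvalue above $\eps^2/S$ has dimension at most $S/\eps^2$. For every unit vector $u\perp F$, Jensen's inequality and $P_i\le S\pi$ give
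\[
\langle u,z_i^{\otimes m}\rangle^2\le\sum_JP_i(J)\langle u,v_J\rangle^2\le S\,u^\top\Sigma u\le\eps^2 .
\]
Thus $z_i^{\otimes m}$ is within $\eps$ of $F$.

For the covering bound, let $\hat z(J)=(m+\sqrt m)^{-1}\sum_sv_{J_s}$. Splitting its error under $P_i$ into variance and squared bias, we get
\[
\sum_JP_i(J)\|\hat z(J)-z_i\|^2\le\frac{m(1-\|z_i\|^2)}{(m+\sqrt m)^2}+\frac{m\|z_i\|^2}{(m+\sqrt m)^2}=\frac1{(1+\sqrt m)^2}.
\]
By Markov's inequality, the set $G_i=\{J:\|\hat z(J)-z_i\|\le\eps\}$ has $P_i(G_i)\ge\eta$. Hence $\pi(G_i)\ge\eta/S$. Draw $T=\lceil S\log n/\eta\rceil$ independent tuples from $\pi$. The probability that some $G_i$ contains none of them is at most $n(1-\eta/S)^T<ne^{-\eta T/S}\le1$. So for some choice of $T$ tuples, the balls of radius $\eps$ centered at the points $\hat z(J)$ cover all the $z_i$.
\end{proof}

\begin{lemma}\label{lem:move}
If at least $n_i\ge1$ of the unit vectors $y_1,\dots,y_n$ are within distance $r\ge0$ of $y_i$, then
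\[
\|\att(y_i)-y_i\|^2\le r^2+\frac2\beta\log\frac n{n_i}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:move}]
We can write $A_{ij}=e^{-\beta\|y_i-y_j\|^2/2}/\tilde Z_i$, where $\tilde Z_i\ge n_ie^{-\beta r^2/2}$. By convexity,
\[
\|\att(y_i)-y_i\|^2\le\sum_jA_{ij}\|y_j-y_i\|^2=\frac2\beta\big(H(A_{i\cdot})-\log\tilde Z_i\big),
\]
and $H(A_{i\cdot})\le\log n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{e:ball}, Lemma~\ref{lem:key} applies with $r_q=r_k=\sqrt{1-\rho}$ and gives $S_m\le n^{\kappa\sqrt m}$. Lemma~\ref{lem:geometry} with $v_j=(y_j-c)/\sqrt{1-\rho}$ then proves \eqref{e:coverm} and \eqref{e:rank}.

For \eqref{e:cover}, take $m=\lfloor\eps^{-2}\rfloor\ge1$. Then $\sqrt m\le1/\eps$, while $m+1>\eps^{-2}$ and $2\sqrt m\ge\sqrt{m+1}>1/\eps$. Hence $\eps^2(1+\sqrt m)^2>1+\eps$, and the denominator in \eqref{e:coverm} exceeds $\eps/(1+\eps)>\eps/2$. Finally, \eqref{e:identity} is Lemma~\ref{lem:move} with $r=0$ and $n_i=1$.
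\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:critical}]
For (i), apply \eqref{e:cover} with $\rho=0$, $c=0$ and
\begin{equation}\label{e:epsn}
\eps_n=\max\big\{(\beta_n/\log n)^{1/2},(\log n)^{-1/4}\big\}.
\end{equation}
Part (ii) follows from \eqref{e:identity}.

For (iii), write $D_n=\frac1n\sum_i\|\att(y_i)-y_i\|^2$. All but at most $nD_n^{1/2}$ tokens are within $D_n^{1/4}$ of their outputs. So if $D_n\to0$ and $\beta_n=o(\log n)$, the inputs are collapsed by (i).

Conversely, suppose that $L_n=n^{o(1)}$ balls of radius $r_n\to0$ contain all but $\delta_nn$ tokens, where $\delta_n\to0$. Assign each covered token to one ball containing it, and let $p_a$ be the fraction of all tokens assigned to ball $a$. Apply Lemma~\ref{lem:move} with $r=2r_n$, taking $n_i=np_a$ for tokens assigned to ball $a$ and $n_i=1$ for uncovered tokens. Since $\sum_ap_a\log(1/p_a)\le\log(L_n+1)$, we obtain
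\[
D_n\le4r_n^2+\frac{2\tau_n\log n}{\beta_n},\qquad\tau_n\coloneqq\delta_n+\frac{\log(L_n+1)}{\log n}\to0 .
\]
The choice $\beta_n=\sqrt{\tau_n}\log n$ gives $D_n\to0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower} and Proposition~\ref{prop:code}}\label{app:lower}

\begin{lemma}\label{lem:count}
Let $e_{s,b}$, for $s\in[m]$ and $b\in[M]$, be orthonormal. For $a\in[M]^m$ let $w_a=\frac1m\sum_se_{s,a_s}$.
\begin{enumerate}
\item[(i)] A subspace within $\eps$ of every $w_a^{\otimes m}$ has dimension at least $(1-m^{2m}\eps^2)M^m$.
\item[(ii)] If $j\in[m]$ and $\eps<\sqrt{m-j+1}/m$, then at least $c_0M^j$ balls of radius $\eps$ are needed to cover the $w_a$, where $c_0>0$ does not depend on $M$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
(i) We may assume $m^m\eps<1$. Project orthogonally onto the span of the orthonormal tensors $f_a=e_{1,a_1}\otimes\dots\otimes e_{m,a_m}$. The image of $w_a^{\otimes m}$ is $m^{-m}f_a$, so the image $F$ of the subspace is within $m^m\eps$ of every $f_a$. If $\Pi_F$ is the orthogonal projection onto $F$, then
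\[
\dim F=\sum_a\|\Pi_Ff_a\|^2\ge(1-m^{2m}\eps^2)M^m.
\]

(ii) Choose $\tau\in(0,1/m)$ with $(m-j+1)(1/m-\tau)^2>\eps^2$. Consider a ball of radius $\eps$ that contains some $w_a$. Its center $p$ has $\|p\|\le2$, so at most $4/\tau^2$ pairs $(s,b)$ satisfy $\langle p,e_{s,b}\rangle>\tau$. Call these pairs large. By the choice of $\tau$, whenever $w_a$ lies in the ball, at least $j$ of the pairs $(s,a_s)$ are large. The ball therefore contains at most $(4/\tau^2)^jM^{m-j}$ of the $M^m$ points.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We take $y_i=\sqrt\rho\,e_0+\sqrt{1-\rho}\,v_i$ and $c=\sqrt\rho\,e_0$. Here $e_0$ is a unit vector, and the $v_i$ are unit vectors orthogonal to $e_0$ with nonnegative inner products. Then $\langle y_i,y_l\rangle\ge\rho$ and \eqref{e:ball} holds. Also $z_i=\sum_lA_{il}v_l$, with $A_{il}$ proportional to $n^{\kappa\langle v_i,v_l\rangle}$.

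If $\kappa>1$, take the $v_i$ orthonormal. Then $z_i=v_i+o(1)$ uniformly in $i$, and the tensors $v_i^{\otimes m}$ are orthonormal too. The case $m=1$, $M=n$ of Lemma~\ref{lem:count}, applied to these two families, shows that $\cov(\eps)$ and $\rk_m(\eps)$ are of order $n$ for every fixed $\eps<1$.

Now let $\kappa\le1$, so that $\kappa\le\theta\le\kappa\sqrt m$. Set
\[
M=\Big\lfloor\frac{n^{\theta/m}}{\log n}\Big\rfloor,\qquad W=\Big\lfloor\frac{n-M^m}{mM}\Big\rfloor .
\]
Then $M=n^{\theta/m-o(1)}$, $M^m=o(n)$ and $mMW=(1-o(1))n$. Let $e_0$, $e_*$ and the $e_{s,b}$ be orthonormal. The list $v_1,\dots,v_n$ consists of
\begin{itemize}
\item one \emph{mixed} vector $m^{-1/2}\sum_se_{s,a_s}$ for each $a\in[M]^m$;
\item $W$ copies of each $e_{s,b}$, for $s\in[m]$ and $b\in[M]$;
\item copies of $e_*$ in the remaining positions.
\end{itemize}
Consider the unnormalized weights $n^{\kappa\langle v_i,v_l\rangle}$ in the row of the mixed vector indexed by $a$. The copies of $e_{1,a_1},\dots,e_{m,a_m}$ receive equal weights, with total
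\[
mWn^{\kappa/\sqrt m}\ge mWM\log n=(1-o(1))\,n\log n .
\]
The mixed vectors receive a total of $(n^{\kappa/m}+M-1)^m\le(2n^{\theta/m})^m\le2^mn$. Every other token receives weight $1$. The rescaled output of this row is therefore $w_a+O(1/\log n)$, uniformly in $a$. Applying Lemma~\ref{lem:count} with a slightly larger $\eps$ proves \eqref{e:lowrank} and \eqref{e:lowcover}.

For the last assertion, take $m=j=1$ if $\eps>1/2$. Otherwise choose an integer $m$ with $x\coloneqq\eps^2m\in[1/4,1/2]$, and let $j=\lceil m(1-x)\rceil$. Then $m-j+1>mx=\eps^2m^2$, so \eqref{e:lowcover} applies. Since $\kappa\le\eps$, we have $\theta=\kappa\sqrt m$, and
\[
\frac{\theta j}m\ge\frac\kappa\eps\sqrt x\,(1-x)>\frac\kappa{3\eps}.
\]
The last inequality holds because $\sqrt x(1-x)$ is concave and exceeds $1/3$ at $x=1/4$ and at $x=1/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:code}]
We use a random linear code. Write $n=2^k$, $\bar\rho=(\rho_1+\rho_2)/2$, $\delta=(\rho_2-\rho_1)/2$ and $\ell=\lceil4k/\delta^2\rceil\le5k/\delta^2$. Let $\chi_1,\dots,\chi_\ell$ be independent uniformly random characters of $\mathbb F_2^k$. For $a\ne0$ the values $\chi_s(a)$ are independent uniform signs. By Hoeffding's inequality, the event
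\[
\Big|\frac1\ell\sum_s\chi_s(a)\Big|\le\delta\qquad\text{for all }a\ne0
\]
fails with probability at most $2^{k+1}e^{-\ell\delta^2/2}\le2^{k+1}e^{-2k}<1$. Fix characters for which it holds, and define
\[
y_a=\Big(\sqrt{\bar\rho},\ \sqrt{(1-\bar\rho)/\ell}\,\big(\chi_s(a)\big)_{s\in[\ell]}\Big)\in\R^{\ell+1},\qquad a\in\mathbb F_2^k .
\]
These are unit vectors with pairwise inner products in $[\rho_1,\rho_2]$.

Let $t=\tanh(\beta(1-\bar\rho)/\ell)$. Then $t\ge\tanh(b\gamma)$ with $b=(1-\bar\rho)\delta^2(\log2)/5$. The weight $A_{a,a+u}=p(u)$ does not depend on $a$, and is proportional to $\prod_s(1+t\chi_s(u))$. So attention fixes the first coordinate of $y_a$ and multiplies the coordinate indexed by $s$ by $\mu_s=\sum_up(u)\chi_s(u)$.

It remains to show that $\mu_s\ge t$, which is a case of Griffiths' inequalities \cite{KS}. Since $(\chi_s-t)(1+t\chi_s)=(1-t^2)\chi_s$, the difference $\mu_s-t$ is a positive multiple of
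\[
\sum_u\chi_s(u)\prod_{s'\ne s}\big(1+t\chi_{s'}(u)\big).
\]
The summand expands into characters with nonnegative coefficients, and each character sums to $0$ or $n$. Hence $\mu_s\ge t$.
\end{proof}

\section{Proof of Theorem~\ref{thm:almost} and Theorem~\ref{thm:grad}}\label{app:almost}

\begin{proof}[Proof of Theorem~\ref{thm:almost}]
Let $g_{ij}=1-\langle y_i,y_j\rangle$ and $F_i(\gamma)=\sum_{j\ne i}n^{-\gamma g_{ij}}$, so that $u_i=F_i/(1+F_i)$. The derivative of $-\log F_i/\log n$ is a weighted average of the $g_{ij}$ with $j\ne i$, and so lies in $[1-\rho_2,1-\rho_1]$. Since $F_i(\gamma_i^*)=1$, the mean value theorem gives \eqref{e:logistic}. Since $F_i(0)=n-1$, it also gives
\[
\frac{\log(n-1)}{1-\rho_1}\le\gamma_i^*\log n\le\frac{\log(n-1)}{1-\rho_2},
\]
and the stated inequalities for $\gcon$ and $\gid$ follow. The first relation in \eqref{e:twosided} comes from
\[
(1-\rho_2)u_i\le\sum_{j\ne i}A_{ij}g_{ij}=\langle y_i-\att(y_i),y_i\rangle\le\|\att(y_i)-y_i\|\le2u_i .
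\]

For the second relation, write
\[
w_i\coloneqq\frac{x_i'}{1+\alpha\|x_i\|}=\sum_lB_{il}y_l,\qquad t_i\coloneqq1-B_{ii}=\frac{u_i}{1+\alpha\|x_i\|}\asymp u_i,
\]
where $B_{il}=(A_{il}+\alpha\|x_i\|\delta_{il})/(1+\alpha\|x_i\|)$. Each row of $B$ is a probability vector whose largest entry is $B_{ii}$. Therefore $\langle w_i,w_j\rangle\ge\rho_1$, and
\[
\rho_1\le\|w_i\|^2\le\rho_2+(1-\rho_2)\sum_lB_{il}^2\le1-(1-\rho_2)t_i .
\]
Put $G=\langle y_i,y_j\rangle-\rho_1$ and $G'=\langle y_i',y_j'\rangle-\rho_1$. Using $(1-x)^{-1/2}\ge1+x/2$, we get
\[
G'\ge\tfrac12\rho_1(1-\rho_2)(t_i+t_j).
\]
Also $\|y_i'-y_i\|\le2\|w_i-y_i\|\le4t_i$, so $|G'-G|\le4(t_i+t_j)$. These two inequalities give $G'\asymp G+t_i+t_j$, which proves \eqref{e:twosided}.

The expression inside the limit defining $\gcon$ is nondecreasing as $\delta\downarrow0$. If $\gamma<\gcon$, there is thus $\delta>0$ such that, for large $n$, every pair has $G>\delta$ or $\max(\gamma_i^*,\gamma_j^*)>\gamma$. In the second case $u_i+u_j\ge1/2$. Either way, $G'$ is bounded away from $0$ by \eqref{e:twosided}. If $\gamma>\gcon$, then for every $\delta>0$ there are infinitely many $n$ for which some pair has $G\le\delta$ and $\gamma_i^*,\gamma_j^*\le(\gamma+\gcon)/2$. For these pairs $u_i+u_j\to0$. So $\liminf_n\min_{i\ne j}G'=O(\delta)$ for every $\delta$, which proves (i).

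Finally, if $\gamma>\gid$, then \eqref{e:logistic} shows that $\max_iu_i\to0$ at a polynomial rate. If $\gamma<\gid$, then $\max_iu_i\ge1/2$ for infinitely many $n$. This proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grad}]
Let $\bar y_i=\att(y_i)$ and $\Sigma_i=\sum_jA_{ij}(y_j-\bar y_i)(y_j-\bar y_i)^\top$, so that $\|\Sigma_i\|_F\le\operatorname{tr}\Sigma_i\le1$. Differentiating \eqref{e:model} gives
\[
\frac{\partial x_i'}{\partial x_j}=\Big[A_{ij}I_d+\beta A_{ij}(y_j-\bar y_i)y_i^\top+\beta\delta_{ij}\Sigma_i\Big]\frac{I_d-y_jy_j^\top}{\|x_j\|}.
\]
Split the Jacobian into three matrices according to the three terms in brackets. The first has squared Frobenius norm $(d-1)\sum_{i,j}A_{ij}^2/\|x_j\|^2$. Since $A_{ij}^2\le A_{ij}$, the squared norm of the second is at most $\beta^2\sum_i\operatorname{tr}\Sigma_i/q_-\le n\beta^2/q_-$. That of the third is at most $\beta^2\sum_i\|\Sigma_i\|_F^2/q_-\le n\beta^2/q_-$. The triangle inequality proves the first claim.

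For the second claim, $A_{ii}$ is the largest entry of row $i$. Hence $\sum_{i,j}A_{ij}^2\le\sum_iA_{ii}\le S_1\le n^\kappa$ by Lemma~\ref{lem:key}.
\end{proof}

\section{General weights and causal masks}\label{app:causal}

Here the queries, keys and values are arbitrary vectors. This covers any matrices $Q,K,V$, as well as positional encodings that rotate the queries and keys. The \emph{causal} weights are
\begin{equation}\label{e:causal}
A_{ij}=\frac{e^{\beta\langle q_i,k_j\rangle}}{Z_i}\mathbf 1_{\{j\le i\}},\qquad Z_i=\sum_{j\le i}e^{\beta\langle q_i,k_j\rangle}.
\end{equation}

\begin{theorem}\label{thm:causal}
Let the queries lie in a ball of radius $r_q$, the keys in a ball of radius $r_k$, and the values in the unit ball. Let $\beta=\gamma\log n$, $\kappa=\gamma r_qr_k$ and $z_i=\sum_jA_{ij}v_j$.

For the weights \eqref{e:general}, the bounds \eqref{e:cover}, \eqref{e:coverm} and \eqref{e:rank} hold as stated. For the weights \eqref{e:causal}, they hold after multiplying the power of $n$ by $(2e(1+\lambda))^m$, where
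\[
\lambda=\log n+\beta\max_{i,j,l}\langle q_i,k_j-k_l\rangle
\]
and where $m=\lfloor\eps^{-2}\rfloor$ in the case of \eqref{e:cover}.
\end{theorem}

For bounded queries and keys and fixed $\gamma,\eps,m$, the extra factor is a power of $\log n$, so the mask changes none of the exponents in the upper bounds. With $\beta_n=o(\log n)$ and the choice \eqref{e:epsn}, the factor is still $n^{o(1)}$. Hence Corollary~\ref{cor:critical}(i) holds for every head with bounded queries, keys and values, causal or not.

\begin{proof}[Proof of Theorem~\ref{thm:causal}]
Without a mask, Lemmas~\ref{lem:key} and~\ref{lem:geometry} apply as in the proof of Theorem~\ref{thm:main}. With a mask, Lemma~\ref{lem:geometry} still applies, so it suffices to prove
\begin{equation}\label{e:causalS}
\log S_m\le\beta r_qr_k\sqrt m+m\log\big(2e(1+\lambda)\big).
\end{equation}
Define $\pi$, $J$, $i^\star$ and $\pi_s$ as in Lemma~\ref{lem:key}. Row $n$ has only positive entries, so $\pi(J)>0$ and $i^\star\ge\max_sJ_s$ for every $J$. Identity \eqref{e:chain} remains valid.

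The difficulty is that $\pi_s$ may charge keys that row $i^\star$ cannot see. By the definition of $\lambda$,
\[
\sum_{j=1}^n\exp\big(\beta\langle q_i,k_j\rangle-\lambda\mathbf 1_{\{j>i\}}\big)\le2Z_i.
\]
Gibbs' inequality for these modified scores shows that, for every $i$ and every probability vector $p$ on $[n]$,
\begin{equation}\label{e:gibbs2}
\log Z_i\ge\beta\sum_jp(j)\langle q_i,k_j\rangle+H(p)-\lambda\,p(\{j>i\})-\log2 .
\end{equation}
We apply this with a measure $p_s$ that lives mostly on indices at most $J_s$.

Generate $J$ from independent uniform variables $U_1,\dots,U_m$ on $[0,1)$ by setting $J_s=\phi_s(U_s)$, where $\phi_s\colon[0,1)\to[n]$ is the nondecreasing quantile function of $\pi_s$. Define a probability density on $[0,1)$ and an averaging operator by
\[
g(t)=\frac{\lambda e^{-\lambda t}}{1-e^{-\lambda}},\qquad(Tf)(u)=\int_0^1f\big((u-t)\bmod1\big)\,g(t)\,dt .
\]
Let $p_s(j)=(T\mathbf 1_{\{\phi_s=j\}})(U_s)$, and let $\E_s$ denote expectation conditional on $U_1,\dots,U_{s-1}$. We need three facts.

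First, $g\le1+\lambda$, so $p_s\le(1+\lambda)\pi_s$. Also $\E_sp_s=\pi_s$. Therefore
\[
\E_sH(p_s)\ge\E_s\sum_jp_s(j)\log\frac1{(1+\lambda)\pi_s(j)}=H(\pi_s)-\log(1+\lambda).
\]

Second, $\phi_s(U_s-t)\le J_s\le i^\star$ whenever $0\le t\le U_s$. Therefore
\[
\E\,p_s(\{j>i^\star\})\le\E\int_{U_s}^1g(t)\,dt=\int_0^1t\,g(t)\,dt\le\frac1\lambda .
\]

Third, let $c_k$ be the center of the ball containing the keys, and put $f_s(u)=k_{\phi_s(u)}-c_k$. Then
\[
\xi_s\coloneqq k_{J_s}-\sum_jp_s(j)k_j=(f_s-Tf_s)(U_s).
\]
The operator $T$ multiplies the Fourier coefficient of index $\nu\in\mathbb Z$ by $\lambda/(\lambda+2\pi\mathrm i\nu)$, where $\pi$ here denotes the circle constant. The multiplier of $\mathrm{Id}-T$ thus vanishes at $\nu=0$ and has modulus at most $1$. Hence $\E_s\xi_s=0$, and $\E_s\|\xi_s\|^2\le r_k^2$ by Parseval's identity.

Now use \eqref{e:gibbs2} with $(i,p)=(i^\star,p_s)$ in \eqref{e:chain}. The first two facts give
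\[
\log S_m\le\beta\,\E\Big\langle q_{i^\star},\sum_s\xi_s\Big\rangle+m\big(\log(1+\lambda)+1+\log2\big).
\]
By the third fact, the first term is at most $\beta r_qr_k\sqrt m$, exactly as in Lemma~\ref{lem:key}. This proves \eqref{e:causalS}.
\end{proof}

\end{document}
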